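# Measuring Intrinsic Robustness without Bounding the Complexity of Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic robustness is estimated from data by searching a collection of error regions for one whose expansion covers few samples. Zhang and Evans proved that this estimate converges under a label uncertainty constraint, provided that both the regions and their expansions have low complexity. We show that the assumption on the expansions can be deleted, without changing the estimator. For any collection of VC dimension $d$, in any complete separable metric space, $m$ samples give statistical error $O(\sqrt{d\log(m/d)/m})$, simultaneously for all perturbation radii. A construction over finite fields shows that no estimator does better, including the logarithmic factor. In particular, decision trees and neural networks can be used to measure concentration.

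## 1 Introduction

If every set of measure at least $\alpha$ has a large $\epsilon$-expansion, then every classifier with risk at least $\alpha$ has large adversarial risk (Gilmer et al., 2018; Mahloujifar et al., 2019a). Mahloujifar et al. (2019b) estimated this limit from samples by minimizing the empirical expansion over a collection $\mathcal G$ of sets. Zhang & Evans (2022) added the constraint that the set have high label uncertainty, as the error regions of trained models do. Their main statistical result is that the constrained estimate generalizes and converges (their Theorem 5.1 and Remark 5.2, made formal in their Appendix C).

Both analyses require uniform convergence over $\mathcal G$ and also over the collection $\mathcal G_\epsilon$ of its expansions. The second requirement does not follow from the first. Already on the real line, a class of VC dimension one can have expansions of infinite VC dimension (Filmus et al., 2026). Existing methods therefore use balls, boxes or half spaces, whose expansions are explicit. Mahloujifar et al. (2019b, remark after Theorem 3.5) name this requirement as the reason that their theorem does not cover decision trees or neural networks. Appendix A discusses further related work.

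**Contributions.** We first explain why uniform convergence of expansions cannot give a general theory (Section 3). We then prove three guarantees for the unchanged estimator that assume nothing about $\mathcal G_\epsilon$ (Section 4):

- a finite-sample bound for every VC class, uniform over all parameters (Theorem 4.1);
- a bound that needs only the complexity of $\mathcal G$ under the data distribution (Theorem 4.3);
- the convergence theorem of Zhang and Evans with its assumption on expansions removed (Theorem 4.4).

Finally, we prove that the rate for VC classes is minimax optimal for every $d$ (Section 5).

**Notation.** Throughout, $(\mathcal X,\Delta)$ is a complete separable metric space with a Borel probability measure $\mu$, and $\hat\mu$ is the empirical measure of $m$ independent samples $x_1,\dots,x_m$ from $\mu$. The expansion of a Borel set $A$ is $A_\epsilon=\{x:\Delta(x,z)\le\epsilon\text{ for some }z\in A\}$. It is analytic, hence $\mu$-measurable. Collections $\mathcal G$ are nonempty and consist of Borel sets. As usual, we assume that the suprema over $\mathcal G$ that occur are measurable; countability suffices. We write $\triangle$ for symmetric difference, and $O(\cdot)$ hides only universal constants.

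## 2 Preliminaries

**Label Uncertainty.** Let $c:\mathcal X\to[k]$ be the concept function, $\eta(x)$ the label distribution at $x$, and $\hat\eta(x)$ a fixed approximation of it. All three are Borel, and $\int\|\eta-\hat\eta\|_1\,d\mu\le\delta_\eta$. Put
$$u(x)=1-[\eta(x)]_{c(x)}+\max_{y\ne c(x)}[\eta(x)]_y\in[0,2],$$
and define $\hat u$ from $\hat\eta$ in the same way. Since $|u-\hat u|\le\|\eta-\hat\eta\|_1$, we have $\int|u-\hat u|\,d\mu\le\delta_\eta$. The true and empirical label uncertainties of a set are
$$\mathrm{LU}(E)=\frac1{\mu(E)}\int_Eu\,d\mu,\qquad \widehat{\mathrm{LU}}(E)=\frac1{\hat\mu(E)}\int_E\hat u\,d\hat\mu .$$

**Definition 2.1 (Constrained Concentration).** For $\alpha>0$, $\gamma\in\mathbb R$ and $\epsilon\ge0$, let
$$h_{\mathcal G}(\alpha,\gamma,\epsilon)=\inf\{\mu(E_\epsilon):E\in\mathcal G,\ \mu(E)\ge\alpha,\ \mathrm{LU}(E)\ge\gamma\},$$
$$\hat h_{\mathcal G}(\alpha,\gamma,\epsilon)=\inf\{\hat\mu(E_\epsilon):E\in\mathcal G,\ \hat\mu(E)\ge\alpha,\ \widehat{\mathrm{LU}}(E)\ge\gamma\},$$
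where $\inf\emptyset=1$. We write $h$ for $h_{\mathcal G}$ when $\mathcal G$ contains all Borel sets.

These functions are nondecreasing in each argument. The case $\gamma=0$ is standard concentration.

**Intrinsic Robustness.** By Theorem 4.2 of Zhang & Evans (2022), $1-h(\alpha,\gamma,\epsilon)$ is the best adversarial robustness among classifiers whose error region has measure at least $\alpha$ and label uncertainty at least $\gamma$. Thus $h$ is the quantity of interest, and $\hat h_{\mathcal G}$ is their estimator of it.

**Definition 2.2 (Complexity).** A function $\phi$ is a *complexity penalty* for $\mathcal G$ if
$$\Pr[\exists E\in\mathcal G:|\hat\mu(E)-\mu(E)|\ge\delta]\le\phi(m,\delta).$$
The *Rademacher complexity* of $\mathcal G$ is $R_m(\mathcal G)=\mathbb E\sup_{E\in\mathcal G}|m^{-1}\sum_i\sigma_i\mathbf 1_E(x_i)|$, where the $\sigma_i$ are independent uniform signs. Both notions refer only to the given $\mu$.

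## 3 Uniform Convergence is Insufficient

Earlier proofs show that $\hat h_{\mathcal G}$ is close to the restricted value $h_{\mathcal G}$. Without control of $\mathcal G_\epsilon$ this intermediate step is false, and no other estimator can repair it. The next example is a variant of a construction of Montasser et al. (2019). We regard a graph as a metric space, with distance $1$ between adjacent vertices and $2$ between other distinct vertices.

**Example 3.1.** Take an isolated vertex $o$ and a clique $W$ of size $2N$, where $N\gg m^2$. For each $N$-subset $J\subset W$, add a vertex $z_J$ adjacent to $W\setminus J$. The sets $\{o,z_J\}$ form a class $\mathcal G$ of VC dimension one. Set $(\alpha,\gamma,\epsilon)=(1/4,0,1)$, and let $\mu$ put mass $1/2$ on $o$ and mass $1/2$ uniformly on $W$.

Then $h_{\mathcal G}=3/4$. However, some $J$ contains every sample point in $W$, so for large $m$ we have $\hat h_{\mathcal G}=\hat\mu(\{o\})\approx1/2$ with high probability.

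If the mass of $W$ is instead spread over a uniformly random $J$, then $h_{\mathcal G}=1/2$. Comparing both models with sampling without replacement from $W$ shows that the two sample distributions are within $m^2/N$ in total variation. Hence $h_{\mathcal G}$ cannot be estimated.

In this example the unrestricted value is $h=1/2$, so the empirical value is correct. The minimizer overfits, but deleting its null point $z_J$ repairs it. The next section shows that such a repair is always possible.

## 4 Measuring Concentration without Expansion Penalties

Theorem 4.1, proven in Appendix C.2, places the estimate between the unrestricted and restricted concentration functions.

**Theorem 4.1 (Generalization of Concentration).** *There is a universal constant $C$ with the following property. Let $\mathcal G$ have VC dimension at most $d$, where $1\le d\le m$. For $\beta\in(0,1)$, put*
$$\kappa=\frac{d\log(em/d)+\log(1/\beta)}m .$$
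*With probability at least $1-\beta$, the following holds simultaneously for all $\epsilon\ge0$, all $\gamma$ and all $\alpha\in[4C^2\kappa,1]$. Set*
$$a=C\sqrt{\alpha\kappa},\qquad g=C\sqrt{\kappa/\alpha}+\frac{\delta_\eta}{\alpha-a},$$
*and write $\hat h=\hat h_{\mathcal G}(\alpha,\gamma,\epsilon)$ and $h^+=h_{\mathcal G}(\alpha+a,\gamma+g,\epsilon)$. Then*
$$h(\alpha-a,\gamma-g,\epsilon)-C\sqrt{\kappa\hat h}\ \le\ \hat h\ \le\ h^++C\sqrt{\kappa h^+}.$$

**Remark 4.2.** The bound does not depend on the metric or the ambient dimension. It covers sets defined by ReLU networks with $w$ weights and $L$ layers, for which $d=O(wL\log w)$ (Bartlett et al., 2019). It also covers the error regions of any binary model class of VC dimension $d$, however irregular $c$ is. By Example 3.1, $h$ cannot be replaced by $h_{\mathcal G}$ on the left.

The main step is to show that every $E\in\mathcal G$ can be trimmed by mass $3\kappa$ so that the *true* expansion of the remainder is at most the *empirical* expansion of $E$, up to the stated error. If no such trimming exists, transport duality gives a randomized attack that moves a large mass into $E$ and spreads it out. Because it is spread out, the attack also works against every set close to $E$. Finitely many attacks, chosen before sampling, therefore cover the whole class.

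The attacked points also have bounded density with respect to $\mu$. This gives a guarantee for classes of infinite VC dimension, proven in Appendix C.3.

**Theorem 4.3 (Distribution-Dependent Generalization).** *There is a universal constant $C$ with the following property. For any $\mathcal G$ and $\beta\in(0,1)$, put*
$$\delta=C\Big(\sqrt{R_m(\mathcal G)}+\sqrt{\log(2/\beta)/m}\Big).$$
*Fix $\epsilon\ge0$, $\gamma$ and $\alpha\in(\delta,1]$, and let $g=(3\delta+\delta_\eta)/(\alpha-\delta)$. With probability at least $1-\beta$,*
$$h(\alpha-\delta,\gamma-g,\epsilon)-\delta\le\hat h_{\mathcal G}(\alpha,\gamma,\epsilon)\le h_{\mathcal G}(\alpha+\delta,\gamma+g,\epsilon)+\delta .$$

From this we deduce the convergence theorem in Appendix C.4.

**Theorem 4.4 (Convergence).** *Fix $\alpha\in(0,1)$, $\gamma$ and $\epsilon\ge0$. Let $\mathcal G(T)$, $T\in\mathbb N$, be collections with complexity penalties $\phi^T$, and let $\hat h_T=\hat h_{\mathcal G(T)}(\alpha,\gamma,\epsilon)$ be computed from $m(T)$ samples. Assume that:*

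1. *$\sum_T\phi^T(m(T),\delta(T))<\infty$ for some positive sequence $\delta(T)\to0$;*
2. *$\limsup_Th_{\mathcal G(T)}(\alpha',\gamma',\epsilon)\le h(\alpha'+s,\gamma'+s,\epsilon)$ for all $\alpha',s>0$ and all $\gamma'$.*

*Then, with probability one,*
$$\lim_{s\downarrow0}h\Big(\alpha-s,\gamma-\frac{\delta_\eta}\alpha-s,\epsilon\Big)\le\liminf_T\hat h_T\le\limsup_T\hat h_T\le\lim_{s\downarrow0}h\Big(\alpha+s,\gamma+\frac{\delta_\eta}\alpha+s,\epsilon\Big).$$
*Condition 2 holds for every $\mu$ if the collections increase with $T$ and, for every nonempty compact $K$ and $r>0$, some $\mathcal G(T)$ contains a set $E$ with $K\subseteq E\subseteq K_r$.*

**Remark 4.5.** The convergence theorem of Zhang and Evans has five assumptions. Condition 1 consists of their first and third. Condition 2 weakens their fourth, which their proof also applies at perturbed parameters. Under their fifth, continuity of $h$, the outer limits equal their bounds $h(\alpha,\gamma\mp\delta_\eta/\alpha,\epsilon)$. Their second assumption, a summable penalty for $\mathcal G_\epsilon(T)$, is no longer needed.

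Decision trees and ReLU networks can represent finite unions of cubes, so as their size grows they satisfy Condition 2 for every norm on $\mathbb R^n$. Their VC dimension is finite at each size, so Condition 1 holds for large enough $m(T)$. This removes the obstacle noted by Mahloujifar et al. (2019b).

## 5 The Rate is Optimal

If $\mathcal G_\epsilon$ also has VC dimension $O(d)$, uniform convergence gives error $O(\sqrt{d/m})$ for standard concentration. Robust learning of VC classes attains this same logarithm-free rate with no assumption on the perturbations (Hanneke & Shaeiri, 2026). Theorem 5.1, proven in Appendix C.5, shows that measuring concentration is strictly harder.

**Theorem 5.1 (Minimax Lower Bound).** *There is a universal constant $n_0$ with the following property. Let $d\ge1$, $\alpha\le1/8$ and $\alpha m/d\ge n_0$, and put*
$$\delta=\frac1{400}\sqrt{\frac{\alpha d\log(\alpha m/d)}m}.$$
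*There are a finite metric space, a class $\mathcal G$ of VC dimension at most $d$, and labels with $\hat\eta=\eta$, for which the following holds. For every estimator $\tilde h$ based on $m$ samples and all $\gamma',\gamma''\le1$, there is a distribution $\mu$ with $h_{\mathcal G}(\alpha+\delta,\gamma'',1)\le3\alpha$ under which*
$$h(\alpha-\delta,\gamma',1)-\delta\le\tilde h\le h_{\mathcal G}(\alpha+\delta,\gamma'',1)+\delta\tag{1}$$
*fails with probability greater than $1/3$. The space can be taken to be a subset of $\ell_2$ or of $\ell_\infty$.*

**Remark 5.2.** Take $\beta=1/3$ and $\alpha\ge\sqrt{d/m}$. Then $\delta$ has order $\sqrt{\alpha\kappa}$, and the concentration values in (1) have order $\alpha$. So no estimator satisfies Theorem 4.1 with $C$ replaced by a sufficiently small constant. For fixed $\alpha\le1/8$, the number of samples needed for statistical error $\delta$ has order exactly $d\log(1/\delta)/\delta^2$.

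The term $\delta_\eta/\alpha$ is also necessary. Take two labels, two distant atoms of masses $\alpha'\in[\delta_\eta,1/2)$ and $1-\alpha'$, and $\hat u\equiv1$. The data cannot distinguish $u=1+\delta_\eta/\alpha'$ from $u=1-\delta_\eta/\alpha'$ on the lighter atom. For any $\gamma$ strictly between these values and any $\alpha\le\alpha'$, we have $h=\alpha'$ in the first case and $h\ge1-\alpha'$ in the second.

## 6 Conclusion

The complexity of the search space alone controls the statistical error in measuring intrinsic robustness. For VC classes, dropping all assumptions on the expansions costs exactly a factor of order $\sqrt{\log(m/d)}$. These guarantees concern the optimal empirical value. They do not make the optimization efficient, and the minimizing set itself may overfit. We do not know whether the square root of $R_m(\mathcal G)$ in Theorem 4.3 is optimal.

## References

- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
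- A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- E. Boros, A. Prékopa. Closed form two-sided bounds for probabilities that at least r and exactly r out of n events occur. *Math. Oper. Res.*, 1989.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld, A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.
- J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
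- S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019a.
- S. Mahloujifar, X. Zhang, M. Mahmoody, D. Evans. Empirically measuring concentration: fundamental limits on intrinsic robustness. *NeurIPS*, 2019b.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- J. Prescott, X. Zhang, D. Evans. Improved estimation of concentration under $\ell_p$-norm distance metrics using half spaces. *ICLR*, 2021.
- M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.
- C. Scott, R. Nowak. Learning minimum volume sets. *JMLR*, 2006.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
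- X. Zhang, D. Evans. Understanding intrinsic robustness using label uncertainty. *ICLR*, 2022. arXiv:2107.03250.

## A Related Work

### A.1 Measuring Concentration

Mahloujifar et al. (2019b) introduced the empirical estimator, with an analysis inspired by Scott & Nowak (2006). Prescott et al. (2021) used half spaces, and Zhang & Evans (2022) introduced the label uncertainty constraint. All three control the complexity of the expansions.

We do not invoke Theorem 5.1 of Zhang and Evans. Its proof bounds $|\int_E\hat u\,d(\hat\mu-\mu)|$ by $2|\hat\mu(E)-\mu(E)|$, which fails for $E=\mathcal X$. We bound this weighted deviation directly.

### A.2 Robust Learning and Optimal Transport

Montasser et al. (2019) showed that VC classes are robustly learnable by improper learners, even when robust uniform convergence fails. Montasser (2026) obtained sample complexity linear in $d$, and Hanneke & Shaeiri (2026) obtained the optimal rates. These are the closest results that avoid assumptions on the perturbations. We share with them the idea of applying ordinary VC bounds to fixed attack points. Their theorems bound the excess risk of an aggregated predictor for an unconstrained objective. Ours concern the value of a constrained problem, which need not be convex in its thresholds and which has a different optimal rate.

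Transport duality for adversarial risk is due to Bhagoji et al. (2019) and Pydi & Jog (2020). Lemma C.1 is a weighted form of it. The polynomial bound in Lemma C.3 is a classical device for bounding the probability of a union from moments (see Boros & Prékopa, 1989). The final step of the lower bound is the standard $\chi^2$ method for mixtures.

## B Standard Tools

We use the inequalities of Chernoff, Bernstein, Hoeffding and McDiarmid, and the following results.

**(T1) Packing** (Haussler, 1995). Let $\rho\in(0,1]$. In a class of VC dimension at most $d$, a family whose distinct members satisfy $\mu(E\triangle E')>\rho$ has at most $e(d+1)(2e/\rho)^d$ members.

**(T2) Relative deviations** (a consequence of Boucheron et al., 2005, Theorem 5.1). Let $\mathcal D$ have VC dimension at most $d\le m$, and let $\hat P$ be the empirical measure of $m$ samples from any distribution $P$. With probability at least $1-e^{-t}$, every $D\in\mathcal D$ satisfies
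$$\hat P(D)\le2P(D)+4\big(d\log(2em/d)+t+\log4\big)/m .$$

**(T3) Symmetrization and contraction** (Ledoux & Talagrand, 1991). For a bounded function class,
$$\mathbb E\sup_f|\hat Pf-Pf|\le2\,\mathbb E\sup_f\Big|\frac1m\sum_i\sigma_if(x_i)\Big|.$$
Conversely, $R_m(\mathcal G)\le2\,\mathbb E\sup_E|\hat\mu(E)-\mu(E)|+m^{-1/2}$. If the $\varphi_i$ are $1$-Lipschitz and vanish at $0$, then every bounded $S\subset\mathbb R^m$ satisfies
$$\mathbb E\sup_{s\in S}\Big|\sum_i\sigma_i\varphi_i(s_i)\Big|\le2\,\mathbb E\sup_{s\in S}\Big|\sum_i\sigma_is_i\Big|.$$

**(T4) Sudakov minoration for signs** (Talagrand, 2014). There is a universal $L$ with the following property. If $S\subset[-1,1]^m$ consists of $N$ points at mutual Euclidean distance at least $b$, then
$$\mathbb E\sup_{s\in S}\sum_i\sigma_is_i\ge L^{-1}\min\{b\sqrt{\log N},\,b^2\}.$$

**(T5) Coupling** (Strassen, 1965, Theorem 11). Let $P,Q$ be Borel probability measures on a Polish space, let $\Omega$ be a closed relation on it, and let $s\ge0$. Suppose that every open $U$ satisfies
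$$Q(U)\le P\{x:(x,z)\in\Omega\text{ for some }z\in U\}+s.$$
Then some coupling $\pi$ of $P$ and $Q$ has $\pi(\Omega)\ge1-s$.

## C Proofs of Main Results

### C.1 From Trimming to Attacks

For a Borel set $B$ and $\lambda\ge1$, define
$$F_\epsilon(B)=\inf\{\mu(A_\epsilon)+\lambda\mu(B\setminus A):A\subseteq B\text{ Borel}\}.$$
Taking $A=B$ shows that $F_\epsilon(B)\le1$. We adjoin to $\mathcal X$ an isolated point $\dagger$, which stands for a failed attack.

**Lemma C.1.** *There is a random pair $(x,z)$ with $x\sim\mu$ and $z\in B\cup\{\dagger\}$, such that $\Delta(x,z)\le\epsilon$ whenever $z\ne\dagger$. The law $\nu$ of $z$ satisfies $\nu(B)\ge F_\epsilon(B)$, and $\nu\le\lambda\mu$ on $\mathcal X$.*

*Proof.* Write $F=F_\epsilon(B)$ and $M=1+\lambda\mu(B)$. Define
$$P=\frac{\mu+\lambda\mu(B)\delta_\dagger}M,\qquad Q=\frac{\lambda\mu|_B+\delta_\dagger}M,\qquad \Omega=\{(x,z)\in\mathcal X^2:\Delta(x,z)\le\epsilon\}.$$
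For open $U$, put $A=U\cap B$. Then
$$MQ(U)\le1+\lambda\mu(A)=M-\lambda\mu(B\setminus A)\le M-F+\mu(A_\epsilon).$$
Thus (T5) applies with $s=1-F/M$ and gives a coupling $\pi$. The restriction of $M\pi$ to $\Omega$ has mass at least $F$. Its first marginal $\mu'$ is at most $\mu$, and its second marginal is at most $\lambda\mu|_B$. Adding $(\mu-\mu')\otimes\delta_\dagger$ gives the required law. ∎

Extend the sample to independent copies $(x_i,z_i)$ of this pair, and let $\hat\nu$ be the empirical measure of the $z_i$. If $z_i\in E$ then $x_i\in E_\epsilon$. Hence every $E\subseteq\mathcal X$ satisfies
$$\hat\mu(E_\epsilon)\ge\hat\nu(E)=\hat\nu(B)-\hat\nu(B\setminus E).\tag{2}$$

### C.2 Proof of Theorem 4.1

We may assume $\kappa\le1$. Write $\omega(v)=\sqrt{\kappa v}+\kappa$.

**Lemma C.2 (Trimming).** *With probability at least $1-\beta$, the following hold for all $E\in\mathcal G$ and $\epsilon\ge0$.*

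*(i) Some Borel $A\subseteq E$ has $\mu(E\setminus A)\le3\kappa$ and $\mu(A_\epsilon)\le\hat\mu(E_\epsilon)+O(\omega(\hat\mu(E_\epsilon)))$.*

*(ii) Some $E'\in\mathcal G$ has $\mu(E\triangle E')\le2\kappa$ and $\hat\mu(E'_\epsilon)\le\mu(E_\epsilon)+O(\omega(\mu(E_\epsilon)))$.*

*(iii) For $w\in\{1,\hat u\}$, we have $|\int_Ew\,d(\hat\mu-\mu)|=O(\omega(\mu(E)))$.*

*Proof.* Let $\mathcal N\subseteq\mathcal G$ be a maximal family whose distinct members satisfy $\mu(B\triangle B')>\kappa^2$. The cells
$$\mathcal G_B=\{E\in\mathcal G:\mu(E\triangle B)\le\kappa^2\},\qquad B\in\mathcal N,$$
cover $\mathcal G$. Put
$$\Lambda=\kappa\mathbb Z\cap[0,2],\qquad\lambda=1/\kappa,\qquad t=\log(8|\mathcal N||\Lambda|/\beta).$$
Since $\kappa\ge d/m$, (T1) gives $t=O(m\kappa)$.

(i) Fix $B\in\mathcal N$, $v\in\Lambda$ and a radius $\epsilon$ with $F_\epsilon(B)\ge v$. Take the attack from Lemma C.1. The count $m\hat\nu(B)$ stochastically dominates $\mathrm{Bin}(m,v)$. So $\hat\nu(B)\ge v-\sqrt{2vt/m}$, except with probability $e^{-t}$.

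The class $\{B\setminus E:E\in\mathcal G_B\}$ has VC dimension at most $d$, and its members have $\nu$-measure at most $\lambda\kappa^2=\kappa$. By (T2), they all have $\hat\nu$-measure $O(\kappa)$, except with probability $e^{-t}$. By (2), for a universal $C_1$,
$$\Pr\big[\exists E\in\mathcal G_B:\hat\mu(E_\epsilon)<v-C_1\omega(v)\big]\le2e^{-t}.\tag{3}$$

The event in (3) depends only on $x_1,\dots,x_m$, and it grows as $\epsilon$ decreases. Its union over all $\epsilon$ with $F_\epsilon(B)\ge v$ is therefore an increasing union along a sequence, and it also has probability at most $2e^{-t}$. Exclude these unions for all $B$ and $v$.

Now let $E\in\mathcal G_B$ and $\epsilon$ be arbitrary, and write $\hat v=\hat\mu(E_\epsilon)$. Let $v$ be the largest point of $\Lambda$ not exceeding $F_\epsilon(B)$. Then $v\le\hat v+C_1\omega(v)$. This gives first $v\le2\hat v+O(\kappa)$, and then $v\le\hat v+O(\omega(\hat v))$. Choose a Borel $A'\subseteq B$ with
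$$\mu(A'_\epsilon)+\lambda\mu(B\setminus A')\le F_\epsilon(B)+\kappa\le\min\{v+2\kappa,\,2\}.$$
The set $A=A'\cap E$ satisfies $\mu(A_\epsilon)\le v+2\kappa$ and $\mu(E\setminus A)\le\kappa^2+2\kappa\le3\kappa$.

(ii) Fix $B$, $v\in\Lambda$ and a radius $\epsilon$ for which some member of $\mathcal G_B$ has an expansion of measure at most $v$. Bernstein's inequality for that member gives, for a universal $C_2$,
$$\Pr\big[\forall E'\in\mathcal G_B:\hat\mu(E'_\epsilon)>v+C_2\omega(v)\big]\le e^{-t}.$$
This event grows with $\epsilon$, so its union over all such radii has probability at most $e^{-t}$. Exclude these unions for all $B$ and $v$. Given $E\in\mathcal G_B$ and $\epsilon$, take the smallest $v\in\Lambda$ with $v\ge\mu(E_\epsilon)$. The resulting $E'$ lies in the same cell as $E$, so $\mu(E\triangle E')\le2\kappa^2$.

(iii) Fix $B$. Bernstein's inequality gives the claim for $B$ itself and both weights, except with probability $4e^{-t}$. By (T2), $\hat\mu(E\triangle B)=O(\kappa)$ for all $E\in\mathcal G_B$, except with probability $e^{-t}$. Since $0\le w\le2$, the claim extends to the whole cell.

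The total excluded probability is at most $8|\mathcal N||\Lambda|e^{-t}=\beta$. ∎

*Proof of Theorem 4.1.* Work on the event of Lemma C.2. Consider $E\in\mathcal G$ and a Borel set $D$ with $\mu(E\triangle D)\le3\kappa$. Put
$$p=\mu(D),\qquad\hat p=\hat\mu(E),\qquad U=\int_D\hat u\,d\mu,\qquad\hat U=\int_E\hat u\,d\hat\mu .$$
By (iii), both $|p-\hat p|$ and $|U-\hat U|$ are at most $C_3\omega(p)$. Here $C_3\ge1$ is universal, and we choose it to exceed the constants in (i) and (ii) as well. Set $C=10C_3$. The condition $\alpha\ge4C^2\kappa$ gives $a\le\alpha/2$.

When $p,\hat p>0$, the bound $\hat U/\hat p\le2$ gives
$$|\mathrm{LU}(D)-\widehat{\mathrm{LU}}(E)|\le\frac{\delta_\eta+|U-\hat U|+2|p-\hat p|}p.\tag{4}$$
If $p\ge\alpha-a$, the right side is at most $\delta_\eta/(\alpha-a)+6C_3\sqrt{2\kappa/\alpha}\le g$.

*Left inequality.* It is trivial if the empirical problem is infeasible. Otherwise let $E$ be an empirical minimizer, and let $D$ be its trimming from (i). We have $\hat p\ge\alpha$. If $p<\alpha$, then $p\ge\alpha-C_3\omega(\alpha)$, so $p\ge\alpha-a$ in every case. By (4), $\mathrm{LU}(D)\ge\gamma-g$. Since $\hat h\ge\alpha\ge\kappa$,
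$$h(\alpha-a,\gamma-g,\epsilon)\le\mu(D_\epsilon)\le\hat h+2C_3\sqrt{\kappa\hat h}.$$

*Right inequality.* It is trivial if the problem defining $h^+$ is infeasible. Otherwise let $D\in\mathcal G$ be feasible for that problem, and let $E$ be the set that (ii) provides for $D$. The function $p\mapsto p-2C_3\sqrt{\kappa p}$ is increasing for $p\ge C_3^2\kappa$. As $p\ge\alpha+a$, we get
$$\hat p\ge\alpha+a-2C_3\sqrt{2\kappa\alpha}\ge\alpha .$$
By (4), $\widehat{\mathrm{LU}}(E)\ge\gamma$. So $E$ is empirically feasible, and $\hat h\le\mu(D_\epsilon)+2C_3\sqrt{\kappa\mu(D_\epsilon)}$. Taking the infimum over $D$ finishes the proof. ∎

### C.3 Proof of Theorem 4.3

*Proof.* Put $r=R_m(\mathcal G)+1/m$ and $\zeta=\sqrt r+\sqrt{\log(2/\beta)/m}$. We may assume $r\le1$, since otherwise $\delta\ge1$.

*Step 1: a finite net.* We have $\mathbf 1_{E\triangle E'}=|\mathbf 1_E-\mathbf 1_{E'}|$, so (T3) gives
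$$\mathbb E\sup_{E,E'\in\mathcal G}|(\hat\mu-\mu)(E\triangle E')|\le8r.$$
By Markov's inequality, there is a sample on which this supremum is at most $24r$ and the conditional Rademacher average of $\mathcal G$ is at most $3r$.

Let $\rho=\max\{48,7L\}\,r$, and suppose that $N$ members of $\mathcal G$ are pairwise more than $\rho$ apart in $\mu$-measure. Their indicator vectors on this sample are at mutual Euclidean distance at least $\sqrt{m\rho/2}$. By (T4),
$$3Lmr\ge\min\Big\{\sqrt{(m\rho/2)\log N},\ m\rho/2\Big\}.$$
The second term exceeds $3Lmr$, so $\log N=O(mr)$. Hence $\mathcal G$ has a $\rho$-net $\mathcal N$ with $\log|\mathcal N|=O(mr)$.

*Step 2: complexity under an attack.* Take $\lambda=r^{-1/2}$, and apply Lemma C.1 to $B\in\mathcal N$. Independently, keep each $z_i$ with probability $1/\lambda$ and otherwise replace it by $\dagger$. Call the result $z_i'$. Jensen's inequality gives
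$$\mathbb E\sup_E\Big|\frac1m\sum_i\sigma_i\mathbf 1_E(z_i)\Big|\le\lambda\,\mathbb E\sup_E\Big|\frac1m\sum_i\sigma_i\mathbf 1_E(z'_i)\Big|.$$
The point $z_i'$ has the law of a sample $x\sim\mu$ that is kept with probability $\lambda^{-1}(d\nu/d\mu)(x)\le1$ and otherwise replaced by $\dagger$. By contraction, the right side is at most $2\lambda r$. Symmetrization then gives $\mathbb E\sup_E|\hat\nu(E)-\nu(E)|\le4\sqrt r$.

*Step 3: trimming.* If $\mu(E\triangle B)\le\rho$, then $\nu(E)\ge F_\epsilon(B)-\lambda\rho$, and $\lambda\rho=O(\sqrt r)$. Combine this with (2), Step 2, McDiarmid's inequality and a union bound over $\mathcal N$. With probability at least $1-\beta/3$,
$$\hat\mu(E_\epsilon)\ge F_\epsilon(B)-O(\zeta)$$
for every $B\in\mathcal N$ and every $E\in\mathcal G$ within $\rho$ of $B$. Choose $A'\subseteq B$ attaining $F_\epsilon(B)$ to within $\sqrt r$, and let $A=A'\cap E$. Then
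$$\mu(E\setminus A)\le\rho+2/\lambda=O(\zeta),\qquad\mu(A_\epsilon)\le\hat\mu(E_\epsilon)+O(\zeta).$$

*Step 4: the constraints.* By (T3) and McDiarmid's inequality, with probability at least $1-\beta/3$,
$$\sup_{E\in\mathcal G}\Big|\int_Ew\,d(\hat\mu-\mu)\Big|=O(\zeta)\qquad\text{for }w\in\{1,\hat u\}.$$
As before, the infeasible cases are trivial. Let $E$ be an empirical minimizer and $D=A$ its trimming. For large $C$, the quantities $|p-\hat p|$ and $|U-\hat U|$ in (4) are at most $\delta$. Thus $\mu(A)\ge\alpha-\delta$, $\mathrm{LU}(A)\ge\gamma-g$ and $\mu(A_\epsilon)\le\hat\mu(E_\epsilon)+\delta$. This proves the left inequality.

For the right inequality, fix before sampling a feasible set $E$ attaining $h_{\mathcal G}(\alpha+\delta,\gamma+g,\epsilon)$ to within $\delta/2$. The last display and (4), with $D=E$, show that it is empirically feasible. By Hoeffding's inequality, $\hat\mu(E_\epsilon)\le\mu(E_\epsilon)+\delta/2$ except with probability $\beta/3$. ∎

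### C.4 Proof of Theorem 4.4

*Proof.* Fix $s\in(0,\alpha/2)$, and write $\phi_T=\phi^T(m(T),\delta(T))$. We show that almost surely, for all large $T$,
$$h\Big(\alpha-s,\gamma-\frac{\delta_\eta}\alpha-s,\epsilon\Big)-2s\le\hat h_T\le h_{\mathcal G(T)}\Big(\alpha+s,\gamma+\frac{\delta_\eta}\alpha+s,\epsilon\Big)+2s.\tag{5}$$
Condition 2 then gives the result as $s\downarrow0$ along a sequence. Let $\mathcal T$ be the set of indices $T$ for which $\mathcal G(T)$ contains a set of measure in $[s,1-s]$.

*Indices outside $\mathcal T$.* By Condition 1 and the Borel–Cantelli lemma, almost surely $|\hat\mu-\mu|<s$ on $\mathcal G(T)$ for all large $T$. For such $T\notin\mathcal T$, every empirically feasible set has measure above $s$, hence above $1-s$. So $\hat h_T\ge1-2s$. Likewise $h_{\mathcal G(T)}(\alpha+s,\cdot,\epsilon)\ge1-s$, and (5) follows.

*Indices in $\mathcal T$.* We may assume that $\mathcal T$ is infinite. Take $T\in\mathcal T$ with $\delta(T)\le s$, and $E\in\mathcal G(T)$ with $p=\mu(E)\in[s,1-s]$. Write $m=m(T)$ and $j=\lceil(m\delta(T)+1)/s\rceil$.

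Suppose $j\le m$. With probability at least $s^j/2$, the first $j$ samples and at least $\lfloor(m-j)p\rfloor$ of the others lie in $E$. This forces $\hat\mu(E)\ge p+\delta(T)$. If $j>m$, the same conclusion holds when all samples lie in $E$, which has probability at least $s^j$. In both cases $\phi_T\ge s^j/2$. Since $\delta(T)\to0$, Condition 1 now implies
$$\sum_{T\in\mathcal T}e^{-\tau m(T)}<\infty\qquad\text{for every }\tau>0 .$$
In particular $m(T)\to\infty$ along $\mathcal T$. By (T3), along $\mathcal T$,
$$R_{m(T)}(\mathcal G(T))\le2\delta(T)+2\phi_T+m(T)^{-1/2}\to0 .$$
Apply Theorem 4.3 with $\beta=e^{-\tau m(T)}$. For small $\tau$ and large $T\in\mathcal T$, its parameters satisfy $\delta\le s$ and $g\le\delta_\eta/\alpha+s$. The Borel–Cantelli lemma gives (5).

*The sufficient condition.* Let $A$ be feasible for $h(\alpha'+s,\gamma'+s,\epsilon)$. Choose a compact $K\subseteq A$ with $\mu(A\setminus K)$ so small that $K$ strictly satisfies the constraints at $(\alpha',\gamma')$. Compactness gives $K_r\downarrow K$ and $K_{r+\epsilon}\downarrow K_\epsilon$ as $r\downarrow0$. So for small $r$, every Borel $E$ with $K\subseteq E\subseteq K_r$ is feasible at $(\alpha',\gamma')$. Moreover $\mu(E_\epsilon)\le\mu(K_{r+\epsilon})$, which tends to $\mu(K_\epsilon)\le\mu(A_\epsilon)$. This proves Condition 2. ∎

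### C.5 Proof of Theorem 5.1

We need many sets whose expansions are pairwise independent and barely shrink when the sets are trimmed. Let $q\ge3$ be prime and let $V=\mathbb F_q^{d+1}$. Let $W=V^3$ be the set of parametrized curves $t\mapsto b_0+b_1t+b_2t^2$, $t\in\mathbb F_q$. For $y\in\mathbb F_q^d$, define the hyperplane
$$H_y=\{(x',x'')\in\mathbb F_q^d\times\mathbb F_q:x''=\langle y,x'\rangle\},$$
and let $M_y\subset W$ be the set of curves that miss $H_y$. Densities refer to the uniform measures on $V$ and $W$.

**Lemma C.3.** *Put $\psi_0=(q-1)(q^2-q+2)/(2q^3)$.*

*(a) The class $\{H_y\}$ has VC dimension at most $d$.*

*(b) The sets $M_y$ have density $\psi_0$ and are pairwise independent.*

*(c) If $0\le s\le q^{-2}$ and $A\subseteq V$ has density at least $1/q-s$, then the curves missing $A$ have density at most $\psi_0+4s$.*

*Proof.* (a) Suppose that $d+1$ points lie in one $H_y$. One of them is a linear combination of the others, since $H_y$ has dimension $d$. Every $H_{y'}$ containing the others then contains that point too, so the points are not shattered.

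(b) Let $\ell_y(x',x'')=x''-\langle y,x'\rangle$. A curve misses $H_y$ exactly when the polynomial $\sum_{i=0}^2\ell_y(b_i)t^i$ has no root. This polynomial is uniform among the $q^3$ polynomials of degree at most two. Those without roots are the $q-1$ nonzero constants and the $q(q-1)^2/2$ irreducible quadratics, which gives density $\psi_0$. For $y\ne y'$, the forms $\ell_y$ and $\ell_{y'}$ are linearly independent, so the two polynomials are independent.

(c) Passing to a subset, assume that $A$ has density $p\in[1/q-s,1/q]$. Let $J$ count the parameters $t$ at which a uniform curve lies in $A$. As $J$ is an integer in $[0,q]$,
$$\mathbf 1\{J=0\}\le(1-J)(1-J/2)(1-J/q).$$
By interpolation, the values of the curve at any three distinct parameters are independent and uniform. The cubic on the right therefore has the same mean as when $J\sim\mathrm{Bin}(q,p)$. Using $(1-j/q)\binom qj=\binom{q-1}j$, this mean is
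$$\psi(p)=(1-p)f(p),\qquad f(p)=1-(q-1)p+\binom{q-1}2p^2 .$$
Substitution gives $\psi(1/q)=\psi_0$. On $[1/q-q^{-2},1/q]$ we have $0\le f\le1$ and
$$|f'(p)|=(q-1)\big(1-(q-2)p\big)\le3 .$$
So $|\psi'|\le4$ on this interval, which proves the claim. ∎

*Proof of Theorem 5.1.* Put $n=\alpha m/d$ and $\xi=\delta/\alpha=\frac1{400}\sqrt{(\log n)/n}$. Choose a prime $q\in[n^{1/5},2n^{1/5}]$. For large $n_0$, we have $q\ge23$ and $4\xi\le q^{-2}$. In particular $0.45\le\psi_0\le0.5$.

*The space.* Form a graph on the disjoint union of $V$, $W$ and two further vertices $o,o'$. Make $W$ a clique, join each curve to the points of $V$ on it, and add no other edges. Use the metric of Section 3 with $\epsilon=1$.

Like every finite metric space, this one embeds isometrically in $\ell_\infty$. For $\ell_2$, take vectors whose Gram matrix is the identity plus a small positive multiple of the adjacency matrix. After rescaling, adjacent vertices are at distance $1$ and all other pairs are farther apart. The $1$-expansions are then unchanged.

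Let $\mathcal G$ consist of the sets $E_y=H_y\cup\{o\}$. Its VC dimension is at most $d$ by Lemma C.3(a). Use two labels with $\eta=\hat\eta\equiv(1/2,1/2)$. Then $u\equiv1$, so the label constraints in (1) always hold.

*The distributions.* Let $\mu_*$ put mass $\alpha/2$ uniformly on $V$, mass $3\alpha$ uniformly on $W$, mass $\alpha+\delta-\alpha/(2q)\le\alpha$ on $o$, and the rest on $o'$. Since $\alpha\le1/8$, the mass of $o'$ is at least $3\alpha$.

Put $\theta=80\xi<1$. Let $\mu_y$ agree with $\mu_*$ outside $W$, and on $W$ give it density $1+\theta(\mathbf 1_{M_y}-\psi_0)$ relative to $\mu_*$. Under all these distributions, every member of $\mathcal G$ has measure $\alpha+\delta$. Set
$$v=\alpha+3\alpha(1-\psi_0)\le2.65\,\alpha.$$

*Concentration under $\mu_*$.* Let $\mu_*(A)\ge\alpha-\delta$. If $A$ meets $W\cup\{o'\}$, then $\mu_*(A_1)\ge3\alpha\ge v$. Otherwise $A\cap V$ has density at least $1/q-4\xi$, and Lemma C.3(c) gives
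$$\mu_*(A_1)\ge\alpha-\delta+3\alpha(1-\psi_0-16\xi)=v-49\delta .$$
Thus (1) requires $\tilde h\ge v-50\delta$. Also $h_{\mathcal G}(\alpha+\delta,\gamma'',1)=v+\delta\le3\alpha$.

*Concentration under $\mu_y$.* Since $3\psi_0(1-\psi_0)\ge0.7$,
$$h_{\mathcal G}(\alpha+\delta,\gamma'',1)\le\mu_y((E_y)_1)=v+\delta-3\alpha\theta\psi_0(1-\psi_0)\le v-55\delta .$$
Thus (1) requires $\tilde h\le v-54\delta$, which is incompatible with the requirement under $\mu_*$.

*Indistinguishability.* By Lemma C.3(b),
$$\int\frac{d\mu_y}{d\mu_*}\frac{d\mu_{y'}}{d\mu_*}\,d\mu_*=1+3\alpha\theta^2\psi_0(1-\psi_0)\,\mathbf 1\{y=y'\}.$$
Moreover $m\alpha\theta^2=0.04\,d\log n\le0.2\,d\log q$. The mixture $\bar P=q^{-d}\sum_y\mu_y^{\otimes m}$ therefore satisfies
$$\chi^2(\bar P\,\|\,\mu_*^{\otimes m})\le q^{-d}e^{m\alpha\theta^2}\le q^{-0.8d}\le1/4 .$$
So the total variation distance between $\bar P$ and $\mu_*^{\otimes m}$ is at most $1/4$. The failure probability of $\tilde h$ under $\mu_*$ and its average failure probability under the $\mu_y$ then sum to at least $3/4$. Hence (1) fails with probability at least $3/8$ under one of these distributions. ∎
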